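# Submodular Meta-Learning with Greedy Adaptation: A Sharp Threshold Below $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular meta-learning, an initial set is trained on past tasks, and the greedy algorithm completes it when a task arrives. The known guarantees above $1/2$ concern completions built during training, which need not be the ones greedy finds. We ask how well an initial set can be trained for the completion that is actually used. For weighted coverage tasks, which include facility location, the answer is exactly

$$\alpha^*=1-\tfrac14e^{4/e-1}\approx0.5994 .$$

A polynomial-time algorithm attains this ratio, and any constant improvement is NP-hard, even when some initial set leads greedy to cover every task completely. Hence no efficient training method carries the familiar ratio $1-1/e$ over to greedy adaptation, unless $\mathrm{NP}=\mathrm{RP}$. For arbitrary monotone submodular tasks, we improve the guarantee from $1/2$ to $0.534$, and to $0.571$ when the number of test-time steps is constant.

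## 1 Introduction

A good initialization is one from which a given adaptation procedure performs well. Model-Agnostic Meta-Learning (MAML) [2] builds this into its objective, which scores a model after the gradient steps that will be applied to it. Adibi, Mokhtari and Hassani [1] proposed a discrete counterpart. Each task is a monotone submodular function. A common set of $l$ items is chosen in advance, and $k-l$ greedy steps personalize it for each task. A recommender system, for example, can prepare most of a list offline and fill a few slots for each user.

The training objective of [1] differs from MAML in one respect: it scores an initial set by its *best* completion. Their algorithms therefore construct an auxiliary completion for every training task. The guarantees $0.53$ and $1-1/e-o(1)$ bound the value of these auxiliary sets. The sets are then discarded, and greedy starts afresh from the initial set. Combining the training guarantee with the usual analysis of greedy gives only about $(1-1/e)^2$. The one guarantee in [1] that concerns greedy completion is $1/2$.

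This suggests a question. *Can an initial set be trained so that greedy, started from it, is $(1-1/e)$-optimal? If not, what is the right constant?* Such a set always exists, since the optimal initial set is one. The issue is whether one can be found efficiently.

**Contributions.**

- For weighted coverage tasks, we give a training algorithm whose output is $\alpha^*$-optimal after greedy completion, for all $l$ and $k$. This class contains both applications studied in [1].
- We prove that the ratio $\alpha^*+\varepsilon$ is NP-hard. This holds even against the weaker benchmark of the best initial set *for greedy*, so it determines the approximability of the direct discrete analogue of MAML on coverage tasks.
- For general monotone submodular tasks, we give a deterministic algorithm with ratio $0.534$, or $0.571$ for constant $k-l$. We do not determine the exact threshold for this larger class.

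### 1.1 Related work

**Submodular Meta-Learning.** The training objective of [1] is monotone and submodular on $m+1$ disjoint copies of the ground set, where $m$ is the number of tasks. Its constraints form a partition matroid, so continuous greedy [4] approximates it within $1-1/e$. This again bounds only the auxiliary completions. Tang and Yuan [3] extend the $1/2$ guarantee for greedy completion to adaptive submodular tasks. We know of no earlier guarantee above $1/2$ for greedy completion, even on coverage tasks, and of no hardness below $1-1/e$.

**Optimizing for a Greedy Follower.** Bilevel problems in which the follower runs a heuristic have been studied for pricing [11] and knapsack problems [12]. Differentiable versions of greedy [13, 14] are used to learn the parameters of an objective. These works do not address the approximability of choosing an initial set.

**Maximum Coverage.** Greedy achieves $1-1/e$ [5], as does rounding the natural linear program [7], and Feige [6] showed that this is optimal. Our reduction starts from a product form of Feige's partition systems, and its decoy items descend from the classical tight examples for greedy [9]. Our analysis of greedy is a dual-fitting argument in the spirit of [8]. Guiding the search by an auxiliary objective, as we do for general tasks, is familiar from [10].

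## 2 Problem Statement: Meta-Learning with Greedy Adaptation

**Setup.** We are given monotone submodular tasks $f_1,\dots,f_m:2^V\to\mathbb R_+$ on $n$ items, and integers $1\le l<k\le n$. Write $r=k-l$. The benchmark of [1] is

$$\mathrm{OPT}=\max_{|S|\le l}\ \sum_{i=1}^m\ \max_{|T_i|\le r}f_i(S\cup T_i).$$

**Greedy adaptation.** Start from $S$ and add, $r$ times, an item of largest marginal gain for $f$. Let $G_f(S)$ be the value of the resulting set. Ties are broken by a fixed rule, and our bounds hold for every such rule. The problem we study is

$$\max_{|S|\le l}\ G(S),\qquad G(S):=\sum_{i=1}^mG_{f_i}(S).\tag{1}$$

The optimum of (1) is at most $\mathrm{OPT}$. We compare our algorithms with $\mathrm{OPT}$ and prove hardness against the optimum of (1), so every result holds for both benchmarks.

**Coverage tasks.** A coverage task is given by a finite set $\Omega$ of points. Each point $p$ has a weight $w_p\ge0$ and a set $V_p\subseteq V$ of items that cover it, and

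$$f(S)=\sum_{p:\,V_p\cap S\neq\emptyset}w_p .$$

A facility location function $\sum_u\max_{v\in S}c(u,v)$ with $c\ge0$ has this form, with one point for each customer $u$ and each distinct score of that customer. For a vector $x$ and a set $U$, we write $x(U)=\sum_{v\in U}x_v$. Throughout,

$$\Gamma=4e^{1-4/e}\approx2.4962,\qquad\text{so that}\qquad\alpha^*=1-1/\Gamma .$$

## 3 Algorithms for Meta-Learning with Greedy Adaptation

All proofs are in the supplementary material.

### 3.1 Coverage Tasks

Let the tasks have disjoint point sets $\Omega_1,\dots,\Omega_m$. Algorithm 1 solves the natural relaxation and rounds only its shared part.

> **Algorithm 1: Relax-and-Sample**
>
> 1. Maximize $\sum_i\sum_{p\in\Omega_i}w_pz_p$ over $x,y^1,\dots,y^m\in\mathbb R_+^V$ and $z_p\in[0,1]$, subject to $x(V)=l$, $y^i(V)=r$, and $z_p\le x(V_p)+y^i(V_p)$ for $p\in\Omega_i$.
> 2. Draw $l$ items independently from the distribution $x/l$.
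> 3. Return any set $S$ of size $l$ containing the drawn items.

**Theoretical guarantees.** Greedy never sees the vectors $y^i$, but its gains can be compared with them. The usual comparison loses a factor $1-1/e$ on every point and leads to a ratio of about $0.584$. We need a comparison that depends on how much of each point is fractionally covered.

**Proposition 1.** *Let $f$ be a coverage task, $S\subseteq V$, and $y\in\mathbb R_+^V$ with $y(V)\le r$. Let $U$ be the set of points not covered by $S$. For $p\in U$, let $z_p,\beta_p\in[0,1]$ satisfy $z_p\beta_p\le y(V_p)$. Then*

$$G_f(S)\ \ge\ f(S)+\sum_{p\in U}w_pz_p\Bigl(1-\frac{e^{1-\beta_p}}{\Gamma}\Bigr).$$

Taking $z_p=1$ shows that greedy leaves uncovered a weight of at most

$$\frac e\Gamma\sum_{p\in U}w_pe^{-\min\{1,\,y(V_p)\}},\qquad \frac e\Gamma\approx1.089 .$$

When all $y(V_p)\le1$, the sum is the expected weight left uncovered by Poisson rounding of $y$. So greedy is within $9\%$ of that rounding, for all such $y$ at once. This exponential form combines well with the sampling in Step 2.

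**Theorem 3.1.** *For coverage tasks, Algorithm 1 runs in polynomial time and satisfies $\mathbb E[G(S)]\ge\alpha^*\,\mathrm{OPT}$. For every $\varepsilon>0$, a deterministic polynomial-time version achieves the ratio $\alpha^*-\varepsilon$.*

### 3.2 General Submodular Tasks

Now suppose that the tasks are given by value oracles. Our second algorithm rehearses the test phase while it builds $S$, and it favors items that remain useful next to the rehearsed completions.

Call $T$ a *$c$-completion* of $S$ for $f$ if $|T|\le r$ and $f(S\cup T)\ge c\max_{|T'|\le r}f(S\cup T')$. Greedy finds one with $c=1-1/e$ [5], and exhaustive search finds one with $c=1$. Given a parameter $s\in[0,1]$, let $s_t$ be the length of $[\frac{t-1}l,\frac tl]\cap[0,s]$.

> **Algorithm 2: Rehearsal Greedy**
>
> 1. Set $S_0=\emptyset$ and $F=\sum_if_i$.
> 2. For $t=1,\dots,l$:
>    - For each $i$, find a $c$-completion $T_{i,t}$ of $S_{t-1}$ for $f_i$.
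>    - Define $F_t(X)=\sum_if_i(X\cup T_{i,t})$ and $\Phi_t=F+\frac1c\sum_{j\le t}s_jF_j$.
>    - Form $S_t$ by adding to $S_{t-1}$ an item of largest marginal gain for $\Phi_t$.
> 3. Return $S=S_l$.

**Theoretical guarantees.** The analysis tracks the best completions with zero, one and two times the test budget:

$$B_j(S)=\sum_i\max_{|T|\le jr}f_i(S\cup T),\qquad j=0,1,2 .$$

Greedy achieves a weighted average of these quantities, and Algorithm 2 makes such an average large.

**Proposition 2.** *If $A,\theta\ge0$ and $(1+A+\theta)^2\le e(1+A)$, then every $S$ satisfies*

$$(1+A+\theta)\,G(S)\ \ge\ B_0(S)+AB_1(S)+\theta B_2(S).$$

**Proposition 3.** *Let $A=1-s+s/c$ and $\theta=(s-s^2/2)/c$. The output of Algorithm 2 satisfies*

$$B_0(S)+AB_1(S)+\theta B_2(S)\ \ge\ (1+\theta)\,\mathrm{OPT}.$$

**Theorem 3.2.** *Let the tasks be monotone and submodular.*

1. *With greedy rehearsals and $s=0.198$, Algorithm 2 makes $O(klmn)$ queries and achieves $G(S)\ge0.534\,\mathrm{OPT}$.*
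2. *With exhaustive rehearsals and $s=0.419$, it achieves $G(S)\ge0.571\,\mathrm{OPT}$, in polynomial time for constant $r$.*

**Remark 1.** These guarantees extend to unseen tasks. Suppose that the tasks are drawn independently from one distribution and take values in $[0,1]$. There are at most $(n+1)^l$ initial sets. By Hoeffding's inequality, $m=O(\varepsilon^{-2}(l\log n+\log\frac1\delta))$ tasks estimate the expected greedy and optimal completion values of all of them within $\varepsilon$, with probability $1-\delta$. On that event, the ratios above hold for the distribution up to an additive $2\varepsilon$.

## 4 Hardness Result

Our main result is that Theorem 3.1 cannot be improved.

**Theorem 4.1.** *For every $\varepsilon>0$ and every sufficiently large constant $r$, it is NP-hard to distinguish the following cases, given $l$ and $m$ coverage tasks of total weight $W$ each.*

- *(Yes) Some $S$ with $|S|=l$ has $G(S)=mW$.*
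- *(No) Every $S$ with $|S|\le l$ has $G(S)\le(\alpha^*+\varepsilon)mW$.*

*Consequently, no polynomial-time algorithm approximates (1) within a constant above $\alpha^*$ unless $\mathrm P=\mathrm{NP}$. No randomized one does so in expectation unless $\mathrm{NP}=\mathrm{RP}$.*

In the construction, the points of a task are divided into blocks. In a block with parameter $b$, the planted initial set covers a fraction $1-b$, and its completion covers the rest. An initial set that misses the planted structure overlaps all candidate completions. Their marginal gains then fall far enough that greedy prefers decoys. The decoys consume the blocks with large $b$, where the completions are most useful, and leave one final block almost untouched.

The main difficulty is that the trainer may cover less on purpose, in order to steer greedy away from the decoys. We therefore let each decoy divide its capacity between consuming one block and thinning later ones. If the trainer leaves extra weight in a later block, greedy may spend capacity removing that excess, but it never thins the block appreciably further.

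**Remark 2.** The loss comes from the adaptation rule rather than from its running time. In Randomized meta-Greedy [1], the auxiliary set of a task is determined by the task, the order of the initial set, and the coin flips. One can store the order and the coins and replay them at test time, so that each step sees only a prefix of the initial set. This also costs $O(rn)$ queries. By Theorem 3.2 of [1], it achieves $1-1/e-o(1)$ on the training tasks as $l,r\to\infty$. Theorem 4.1 therefore shows that hiding part of the initialization from greedy strictly improves the achievable ratio, unless $\mathrm{NP}=\mathrm{RP}$.

**Remark 3.** The hard instances have $l\gg r$, the regime that motivates the framework. We leave open the threshold for a fixed ratio $l/k$, and the gap between Theorems 3.2 and 4.1 for general submodular tasks.

## Broader Impact

This work is theoretical and reports no experiments. It suggests that systems which precompute part of a solution should evaluate that part together with the procedure that will complete it.

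## References

[1] A. Adibi, A. Mokhtari, H. Hassani. Submodular meta-learning. *NeurIPS*, 2020. arXiv:2007.05852.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[3] S. Tang, J. Yuan. Adaptive submodular meta-learning. arXiv:2012.06070.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[5] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

[6] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[7] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 2003.

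[9] D. Hochbaum, A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Res. Logist.*, 1998.

[10] Y. Filmus, J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2012.

[11] P. Briest, L. Gualà, M. Hoefer, C. Ventre. On Stackelberg pricing with computationally bounded customers. *Networks*, 2012.

[12] M. H. Zare, O. Prokopyev, D. Sauré. On bilevel optimization with inexact follower. *Decision Analysis*, 2020.

[13] S. Tschiatschek, A. Sahin, A. Krause. Differentiable submodular maximization. *IJCAI*, 2018.

[14] S. Sakaue. Differentiable greedy submodular maximization: guarantees, gradient estimators, and applications. arXiv:2005.02578.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

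---

# Supplementary Material

## 5 Proof of Proposition 1

For $t\in[0,1]$, define

$$J(t)=\begin{cases}e^t-1,&t\le\ln2,\\ \exp(2-4e^{-t}),&t\ge\ln2,\end{cases}\qquad\qquad b(t)=\min\{1,\ 4e^{-t}-1\}.$$

The function $J$ is increasing and continuously differentiable, with $J(0)=0$ and $J'(1)=\Gamma$. Moreover,

$$J'(t)=e^{1-b(t)}+b(t)J(t)=\min_{\beta\in[0,1]}\bigl\{e^{1-\beta}+\beta J(t)\bigr\}.\tag{2}$$

The first equality follows by substitution. For the second, the expression in braces is convex in $\beta$, with derivative $J(t)-e^{1-\beta}$. This derivative is nonpositive at $\beta=1$ when $t\le\ln 2$, and it vanishes at $\beta=b(t)$ when $t\ge\ln2$.

Since $J$ increases, (2) shows that $J'$ is nondecreasing. For $t=1,\dots,r$, put $\lambda_t=\frac r\Gamma\bigl(J(\frac tr)-J(\frac{t-1}r)\bigr)$. Then

$$0\le\lambda_t\le\frac{J'(t/r)}\Gamma\le1,\qquad\frac1r\sum_{j\le t}\lambda_j=\frac{J(t/r)}\Gamma .$$

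Let $g_t$ be the gain of greedy step $t$, and let $U_t$ be the set of points uncovered before it. Let $U_{r+1}$ be the set uncovered at the end. No item has marginal gain above $g_t$, so weighting the items by $y/r$ gives

$$g_t\ \ge\ \frac1r\sum_{p\in U_t}w_p\,y(V_p)\ \ge\ \frac1r\sum_{p\in U_t}w_pz_p\beta_p .\tag{3}$$

Since $z_p\le1$, we also have

$$g_t\ \ge\sum_{p\in U_t\setminus U_{t+1}}w_pz_p .\tag{4}$$

Multiply (3) by $\lambda_t$ and (4) by $1-\lambda_t$, and sum over $t$. The left side becomes $G_f(S)-f(S)$. If $p$ is first covered at step $t$, the coefficient of $w_pz_p$ on the right is

$$\frac{\beta_pJ(t/r)}\Gamma+1-\lambda_t\ \ge\ 1-\frac{J'(t/r)-\beta_pJ(t/r)}\Gamma .$$

If $p$ is never covered, the coefficient is

$$\frac{\beta_pJ(1)}\Gamma=1-\frac{J'(1)-\beta_pJ(1)}\Gamma .$$

By (2), both are at least $1-e^{1-\beta_p}/\Gamma$. ∎

## 6 Proof of Theorem 3.1

The linear program is a relaxation, so its value is at least $\mathrm{OPT}$. For $p\in\Omega_i$, let

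$$\beta_p=\frac{y^i(V_p)}{x(V_p)+y^i(V_p)},\qquad\psi_p=\max\Bigl\{0,\ 1-\frac{e^{1-\beta_p}}\Gamma\Bigr\},$$

with $\beta_p=0$ if the denominator vanishes. Then $z_p\beta_p\le y^i(V_p)$ and $z_p(1-\beta_p)\le x(V_p)$. Apply Proposition 1 to each task, replacing $z_p$ by $0$ wherever $\psi_p=0$. For every $S$, this gives

$$G(S)\ \ge\ \sum_pw_p\Bigl(1-(1-z_p\psi_p)\,\mathbf 1[S\cap V_p=\emptyset]\Bigr).\tag{5}$$

The output misses $V_p$ with probability at most $(1-x(V_p)/l)^l\le e^{-z_p(1-\beta_p)}$. Define

$$h_p(z)=(1-z\psi_p)\,e^{-z(1-\beta_p)},\qquad z\in[0,1].$$

This is a product of nonnegative, nonincreasing, convex functions, so it is convex. Also $h_p(0)=1$ and $h_p(1)\le1/\Gamma$. Hence $1-h_p(z)\ge\alpha^*z$, and

$$\mathbb E[G(S)]\ \ge\ \sum_pw_p\bigl(1-h_p(z_p)\bigr)\ \ge\ \alpha^*\sum_pw_pz_p\ \ge\ \alpha^*\,\mathrm{OPT}.$$

For the deterministic version, round each $\psi_p$ down to a rational within $\varepsilon$. This lowers the right side of (5) by at most $\varepsilon\sum_pw_pz_p$. Its conditional expectation, given some of the $l$ draws, has a closed form, so the draws can be fixed one at a time without decreasing it. Adding items in Step 3 cannot decrease it either. ∎

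## 7 Proof of Proposition 2

Let $g:[0,1]\to\mathbb R$ be piecewise linear, with $g(t/r)$ equal to the total value over all tasks after $t$ greedy steps. Write $B_j=B_j(S)$. By monotonicity and submodularity, a step starting from total value $g$ gains at least $(B_j-g)/(jr)$, for $j=1,2$. Since $g$ is nondecreasing,

$$g'\ge(B_j-g)/j$$

holds away from the breakpoints.

Let $t_1=\ln(1+A)$ and $t_2=t_1+2\ln\frac{1+A+\theta}{1+A}$. The hypothesis says that $t_2\le1$. Integrating with $j=1$ on $[0,t_1]$ and with $j=2$ on $[t_1,t_2]$ gives

$$(1+A)g(t_1)\ge B_0+AB_1,\qquad(1+A+\theta)g(t_2)\ge(1+A)g(t_1)+\theta B_2 .$$

Finally, $G(S)=g(1)\ge g(t_2)$. ∎

## 8 Proof of Proposition 3

Let $S^*,T_1^*,\dots,T_m^*$ attain $\mathrm{OPT}$, and put $F^*(X)=\sum_if_i(X\cup T_i^*)$. Write $B_j=B_j(S)$ for the final set $S$, and let $D=\max\{0,\mathrm{OPT}-B_2\}$. For any sets $X_i$, submodularity and monotonicity give

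$$\sum_i\bigl(f_i(X_i\cup S^*)-f_i(X_i)\bigr)\ \ge\ \mathrm{OPT}-\sum_if_i(X_i\cup T_i^*).$$

Taking $X_i=S_{t-1}$ shows that adding $S^*$ to $S_{t-1}$ raises $F$ by at least $\mathrm{OPT}-F^*(S_{t-1})$. Taking $X_i=S_{t-1}\cup T_{i,j}$ shows that it raises $F_j$ by at least $D$. Since $\Phi_t$ is monotone submodular and $|S^*|\le l$,

$$\Phi_t(S_t)-\Phi_t(S_{t-1})\ \ge\ \frac{\mathrm{OPT}-F^*(S_{t-1})}l+\frac D{cl}\sum_{j\le t}s_j .\tag{6}$$

We have both $F^*(S_{t-1})\le F_t(S_{t-1})/c$ and $F^*(S_{t-1})\le B_1$. As $0\le s_t\le1/l$,

$$\frac{F^*(S_{t-1})}l\ \le\ \frac{s_t}cF_t(S_{t-1})+\Bigl(\frac1l-s_t\Bigr)B_1 .\tag{7}$$

Let $Z=\frac1c\sum_ts_tF_t(S_{t-1})$, and sum (6) over $t$. The left side telescopes to

$$F(S)-F(\emptyset)+\frac1c\sum_js_j\bigl(F_j(S)-F_j(S_{j-1})\bigr)\ \le\ B_0+\frac scB_1-Z .$$

On the right side, the coefficient of $D$ is

$$\frac1c\sum_js_j\Bigl(1-\frac{j-1}l\Bigr)\ \ge\ \frac1c\int_0^s(1-z)\,dz=\theta .$$

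By (7), the right side is therefore at least $\mathrm{OPT}-Z-(1-s)B_1+\theta D$. The terms $Z$ cancel, and $D\ge\mathrm{OPT}-B_2$ gives the claim. ∎

## 9 Proof of Theorem 3.2

Propositions 2 and 3 give the ratio $(1+\theta)/(1+A+\theta)$ whenever $(1+A+\theta)^2\le e(1+A)$. The two settings evaluate as follows.

| $c$ | $s$ | $A$ | $\theta$ | $(1+A+\theta)^2$ | $e(1+A)$ | ratio |
|---|---|---|---|---|---|---|
| $1-1/e$ | $0.198$ | $1.11523\ldots$ | $0.28222\ldots$ | $<5.748$ | $>5.749$ | $>0.534$ |
| $1$ | $0.419$ | $1$ | $0.3312195$ | $<5.435$ | $>5.436$ | $>0.571$ |

Each round uses $O(lmn)$ queries to select an item. Its rehearsals use $O(rmn)$ queries when greedy and $O(mn^r)$ when exhaustive. ∎

## 10 Proof of Theorem 4.1

Fix $\varepsilon\in(0,\frac12)$. We prove the theorem with $4\varepsilon$ in place of $\varepsilon$, using the following standard result.

**Label Cover** ([15, 16], in the regular form used in [6]). *For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph $(X,Y,E)$, with degrees bounded in terms of $\delta$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge. Labelings $\sigma:X\to\Sigma$ and $\tau:Y\to\Sigma'$ satisfy the edge $xy$ if $\pi_{xy}(\sigma(x))=\tau(y)$. One must distinguish the case that some labelings satisfy every edge from the case that none satisfy more than a $\delta$ fraction.*

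### 10.1 Parameters

**Lemma 1.** *There are an integer $K$, rationals $b_i\in[0.4,1]$ and $\omega_i\in(e^{1-b_i},3)$ for $i\le K+1$ with $b_{K+1}<1$, and positive integers $N$, $q_1,\dots,q_{K+1}$, $P_1,\dots,P_K$ with the following property. Put $n_j=P_j\lceil r/K\rceil$ for $j\le K$ and $n_{K+1}=Nr$. For all large $r$:*

1. *$q_i>b_in_i/r$ for all $i$;*
2. *$P_j\ge1+\sum_{i\ge j}q_i$ for all $j\le K$;*
3. *$\Lambda:=\sum_i\omega_ib_in_i/r>(\max_jP_j)(\max_i\omega_ib_i)$;*
4. *$W:=\sum_i\omega_in_i<(\Gamma+\varepsilon)Nr$.*

*Proof.* With $J$ and $b$ as in Section 5, let $\rho(t)=b(1)\exp\int_t^1b$. Then $\rho'=-b\rho$, and (2) gives $(J\rho)'=e^{1-b}\rho$. Hence

$$\rho(t)=b(1)+\int_t^1b\rho,\qquad e^{1-b(1)}+\int_0^1e^{1-b}\rho=e^{1-b(1)}+b(1)J(1)=\Gamma .\tag{8}$$

Take a small $\gamma>0$. For $j\le K$, set $b_j=b(j/K)$, $\rho_j=(1+\gamma)\rho(j/K)$ and $\mu_j=\rho_j/K$. Set $b_{K+1}=b(1)=4/e-1$ and $\mu_{K+1}=1$. For the moment, let $\omega_i=e^{1-b_i}$.

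Let $K\to\infty$. By (8), the difference $\rho_j-\sum_{i\ge j}b_i\mu_i$ tends to $\gamma b(1)$ uniformly in $j$, and $\sum_i\omega_i\mu_i$ tends to $\Gamma+O(\gamma)$. Also $\omega_ib_i\le1$ and $\max_j\rho_j=\rho_1$, and

$$\sum_i\omega_ib_i\mu_i-\rho_1\ \ge\ \bigl(e^{1-b(1)}-1-\gamma\bigr)b(1)-o(1).$$

So for small $\gamma$ and then large $K$,

$$\rho_j>\sum_{i\ge j}b_i\mu_i,\qquad\sum_i\omega_ib_i\mu_i>(\max_j\rho_j)(\max_i\omega_ib_i),\qquad\sum_i\omega_i\mu_i<\Gamma+\varepsilon .$$

These inequalities are strict. We may therefore perturb $b_i,\rho_j,\omega_i$ to rationals in the required ranges, keeping $\mu_j=\rho_j/K$.

Choose $N$ so that every $P_j=N\rho_j$ is an integer, and let $q_i=\lfloor Nb_i\mu_i\rfloor+1$. Property 2 holds once $N$ is large. The other properties hold for large $r$, because $n_i/r\to N\mu_i$. ∎

Put $a_i=1-b_i$ and $\kappa=1-\max_iq_i/n_i$. Take any $r$ large enough that Lemma 1 applies and

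$$\kappa^{2K+1}\ge1-\varepsilon,\qquad\sum_{i\le K}\frac{3q_iP_i}{n_i}<\frac12 .\tag{9}$$

Next choose $\zeta>0$, and then $\delta>0$, so that for all $i$,

$$(1+3\zeta)\frac{b_in_i}r\le q_i,\qquad2\sqrt\delta\le\varepsilon\zeta,\qquad e^{-a_i}-2\sqrt\delta>\frac1{\omega_i}.\tag{10}$$

Take a Label Cover instance for this $\delta$ with $|Y|\ge2$. Let $\partial y$ be the neighborhood of $y\in Y$, and let $h=|\partial y|$. Replacing every vertex of $X$ by the same number of copies preserves the optimum of the instance. We may thus assume that $h$ is a constant with $h>4W$. The last constant, $M$, is fixed in Lemma 2.

### 10.2 The construction

Set $l=|X|$. There is one task for each tuple $\mathbf y=(y_1,\dots,y_M)\in Y^M$.

**Points.** A task has $K+1$ *blocks*, and block $i$ consists of $n_i$ *cells*. Each cell of block $i$ is a copy of the following finite probability space, scaled to total weight $\omega_i$:

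- Draw $\nu\in[M]$ uniformly.
- Independently for each $\tau\in\Sigma'$, draw $\phi(\tau)$ from the disjoint union $\partial y_\nu\sqcup[r]$. Each neighbor has probability $a_i/h$, and each $t\in[r]$ has probability $b_i/r$.
- Draw an independent coin for each decoy defined below.

Every task has total weight $W$.

**Items.** There are three kinds.

- A *shared item* $(x,\sigma)\in X\times\Sigma$ acts in every task. It covers the points with $x\in\partial y_\nu$ and $\phi(\pi_{xy_\nu}(\sigma))=x$. Its weight in any task is at most $W/h<1/4$.
- A *completion item* $(\boldsymbol\tau,t)\in(\Sigma')^M\times[r]$ covers the points with $\phi(\tau_\nu)=t$. Its weight is $\Lambda$, and $\Lambda>1$ by Lemma 1.
- A *decoy* $(j,C,d)$ has an index $j\le K$, a set $C$ of cells of block $j$, and integers $0\le d_i\le q_i$ for $i>j$, subject to
$$|C|+\sum_{i>j}d_i\le P_j .$$
It covers the cells of $C$ entirely. In each block $i>j$, it covers the points where its coin shows heads, which has probability $d_i/n_i$. There are $r$ copies of every such decoy, each with its own coin.

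Each task has its own completion items and decoys, which cover nothing in other tasks. A task has constantly many points, with rational weights, so the construction takes polynomial time.

**Marginal gains of decoys.** Fix a task, and suppose that the chosen items acting in it are shared items and decoys. Call a cell *live* if it lies in the set $C$ of no chosen decoy. Let $L_i$ be the number of live cells in block $i$.

All live cells of block $i$ have the same uncovered weight $u_i$. It equals the weight that the shared items leave in one cell, multiplied by $1-d_i/n_i$ for each chosen decoy of index less than $i$. We use this product to define $u_i$ even when $L_i=0$. Always $u_i\le\omega_i<3$. An unchosen decoy has marginal gain

$$u_j\cdot\#\{\text{live cells in }C\}+\sum_{i>j}d_iu_i\frac{L_i}{n_i}.\tag{11}$$

### 10.3 The Yes case

Let $\sigma^*,\tau^*$ satisfy every edge, and let $S=\{(x,\sigma^*(x)):x\in X\}$. In task $\mathbf y$, a point is uncovered exactly when $\phi(\tau^*(y_\nu))\in[r]$. The $r$ completion items with $\boldsymbol\tau=(\tau^*(y_1),\dots,\tau^*(y_M))$ partition these points, and each has marginal gain $\Lambda$.

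Every other item has strictly smaller marginal gain:

- Any other completion item overlaps $S$ in block $K+1$, because $a_{K+1}>0$.
- Here $u_i=\omega_ib_i$, so a decoy gains less than $\Lambda$ by (11) and property 3.
- A shared item gains less than $1/4$.

These gains can only decrease as items are added. Greedy therefore picks the $r$ items of the partition, and $G(S)=mW$.

### 10.4 The No case: most tasks are typical

Fix any $S$ with $|S|\le l$, and let $S_x=\{\sigma:(x,\sigma)\in S\}$. Define

$$\xi_{y,\tau}=\frac{|\{x\in\partial y:\tau\in\pi_{xy}(S_x)\}|}h,\qquad\eta_y=\max_\tau\xi_{y,\tau}.$$

In task $\mathbf y$, the shared items of $S$ leave in each cell of block $i$ the weight

$$u_i^0=\frac{\omega_i}M\sum_{\nu=1}^M\ \prod_{\tau\in\Sigma'}(1-a_i\xi_{y_\nu,\tau}).$$

Call the task *typical* if:

- (a) $S$ contains none of its completion items or decoys;
- (b) $\frac1M\sum_\nu\eta_{y_\nu}\le\zeta$;
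- (c) $u_i^0\ge1$ for all $i$.

**Lemma 2.** *There is a constant $M$ such that, in the No case and for every $S$ with $|S|\le l$, at most a $3\varepsilon$ fraction of the tasks are not typical.*

*Proof.* Label each $y$ by a maximizer $\tau(y)$ of $\xi_{y,\tau}$. Then $\mathbb E_y\eta_y$ is the fraction of edges with $\tau(y)\in\pi_{xy}(S_x)$. The average of $|S_x|$ is at most $1$, so by regularity at most a $\sqrt\delta$ fraction of edges have $|S_x|>1/\sqrt\delta$. Label each $x$ by a uniformly random member of $S_x$, or arbitrarily if $S_x$ is empty. In expectation this satisfies at least a $\sqrt\delta(\mathbb E_y\eta_y-\sqrt\delta)$ fraction of the edges. That fraction is at most $\delta$, so

$$\mathbb E_y\eta_y\le2\sqrt\delta .$$

By Markov's inequality and (10), condition (b) fails for at most an $\varepsilon$ fraction of tasks.

Next let $z_\tau\in[0,\eta]$, where $\eta\le1$, and let $Z=\sum_\tau z_\tau$. Since $1-z\ge e^{-z}(1-z^2)$ on $[0,1]$,

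$$\prod_\tau(1-z_\tau)\ \ge\ e^{-Z}(1-\eta Z)\ \ge\ e^{-Z}-\eta .$$

Regularity gives $\mathbb E_y\sum_\tau\xi_{y,\tau}\le\mathbb E_x|S_x|\le1$. By Jensen's inequality,

$$\mathbb E_y\prod_\tau(1-a_i\xi_{y,\tau})\ \ge\ e^{-a_i}-2\sqrt\delta .$$

Thus, for a uniformly random task, $u_i^0/\omega_i$ is an average of $M$ independent variables in $[0,1]$. By (10), their mean exceeds $1/\omega_i$ by at least a positive constant independent of $S$. Chebyshev's inequality and a union bound over $i$ show that (c) fails with probability at most $\varepsilon$ for large $M$.

Finally, (a) fails for at most $l\le h|Y|$ tasks. This is a fraction at most $h2^{1-M}$, which is at most $\varepsilon$ for large $M$. ∎

### 10.5 The No case: greedy picks only decoys

**Lemma 3.** *In a typical task, every greedy step picks a decoy whose set $C$ contains a live cell. Throughout the run,*

$$u_i\ge\kappa^{\,i+D}\qquad\text{for all }i\le K+1,\tag{12}$$

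*where $D\le K$ is the current number of blocks with no live cell.*

*Proof.* Initially (12) holds by (c). Suppose that both claims hold through $t<r$ steps. Then every $u_i$ exceeds $1/2$ by (9), and every decoy has an unchosen copy. Put

$$Q=\sum_iq_iu_i\frac{L_i}{n_i}.$$

*Completion items gain at most $Q$.* Given only the shared items of $S$, the item $(\boldsymbol\tau,t')$ gains in one cell of block $i$ the weight

$$\frac{b_i}r\cdot\frac{\omega_i}M\sum_\nu\ \prod_{\tau\ne\tau_\nu}(1-a_i\xi_{y_\nu,\tau})\ \le\ \frac{b_i}r\bigl(u_i^0+3\zeta\bigr)\ \le\ \frac{b_i}r(1+3\zeta)u_i^0 .$$

The first inequality uses (b) and the fact that omitting one factor raises the product by at most $\eta_{y_\nu}$. The second uses (c). The coins are independent of $(\nu,\phi)$, so in a live cell the chosen decoys multiply this gain by $u_i/u_i^0$. Summing over live cells and applying (10) bounds the total by $Q$.

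By (11), a decoy with no live cell in $C$ also gains at most $Q$.

*Some decoy gains more than $Q$.* Since $t<r$, some index $j\le K$ has been used fewer than $\lceil r/K\rceil$ times. Each use removes at most $P_j$ live cells, so $L_j\ge P_j$. Now let $j$ be the smallest index with $L_j\ge P_j$.

Take $q_j+1$ live cells of block $j$, and set $d_i=q_i$ for all $i>j$. This is a valid decoy by property 2. By (11) and (9), its gain is

$$(q_j+1)u_j+\sum_{i>j}q_iu_i\frac{L_i}{n_i}\ \ge\ Q+u_j-\sum_{i<j}\frac{3q_iP_i}{n_i}\ >\ Q .$$

This gain also exceeds $1/2$, so it beats every shared item and every item of another task. Hence greedy picks a decoy with a live cell in $C$.

*The invariant persists.* Let $(j,C,d)$ now denote the chosen decoy. It multiplies each $u_i$ by at least $\kappa$. If it removes all remaining live cells of block $j$, then $D$ increases by one, and (12) persists.

Otherwise, block $j$ has a live cell outside $C$. Consider any $i>j$ with $d_i\ge1$. Lowering $d_i$ by one and adding that cell to $C$ gives another available decoy. Its gain is no larger, so (11) yields

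$$u_i\ \ge\ u_iL_i/n_i\ \ge\ u_j\ \ge\ \kappa^{\,j+D}.$$

After the step, $u_i\ge\kappa^{\,j+1+D}\ge\kappa^{\,i+D}$. All other $u_i$ are unchanged. ∎

All $Nr$ cells of block $K+1$ stay live, since no decoy has that index. By Lemma 3 and (9), each keeps uncovered weight at least $1-\varepsilon$. By property 4, the value of greedy on a typical task is at most

$$W-(1-\varepsilon)Nr\ \le\ \Bigl(1-\frac{1-\varepsilon}{\Gamma+\varepsilon}\Bigr)W\ \le\ (\alpha^*+\varepsilon)W .$$

Every other task contributes at most $W$. Lemma 2 now gives $G(S)\le(\alpha^*+4\varepsilon)mW$, which completes the reduction.

The value of a greedy completion can be computed in polynomial time, so an algorithm with ratio $\alpha^*+5\varepsilon$ distinguishes the two cases. If that ratio holds only in expectation, then on Yes instances the output exceeds $(\alpha^*+4\varepsilon)mW$ with probability at least $\varepsilon$, while on No instances it never does. This would give $\mathrm{NP}=\mathrm{RP}$. ∎
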